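\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}

\title[Classification of reversible integrators and networks]{Explicitly reversible integrators and networks are compositions of coupling layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reversible integrators allow a neural ODE to be trained without storing its intermediate states, because each step can be undone by an explicit formula. The standard methods, such as the asynchronous leapfrog method and its higher order compositions, are built from coupling layers, which update one part of the state using values computed from the rest. We prove that there is no other mechanism. Suppose that a step and its inverse are both finite formulas in algebraic functions, exponentials, logarithms, trigonometric functions and evaluations of an arbitrary vector field. Then, near a generic point, the step is exactly a composition of polynomially many coupling layers and scalar activations, with no additional coordinates. The case without a vector field extends to several variables Ritt's theorem of 1925 on elementary functions with elementary inverses. We also show that a backward step never needs more evaluations than the forward step, and that a greedy procedure finds one whenever one exists. As applications, we determine all reversible general linear methods and all reversible algebraic step size rules for the asynchronous leapfrog method.
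\end{abstract}

\maketitle

\section{Introduction}

Backpropagation through a deep network or a discretized neural ODE \cite{Chen} needs the intermediate states in reverse order. If every layer is reversible, these states can be recomputed from the output and need not be stored. Maslovskaya, Ober-Bl\"obaum, Offen, Singh and Wembe \cite{MOOSW} call a layer reversible when an explicit formula inverts it exactly, and they distinguish this property from the symmetry of an integrator. They list two earlier methods that have it and admit variable steps: the asynchronous leapfrog method (ALF) \cite{Mutze,Zhuang} and the reversible Heun method \cite{Kidger}. They then reach every even order by applying Yoshida composition \cite{Yoshida} to ALF.

Other reversible solvers have been proposed for neural ODEs \cite{MF} and for diffusion models \cite{EDICT,BELM}. Their limited stability has led some authors to give up exact reversibility \cite{EES,BSS}. All of these reversible solvers rest on one device, which also underlies reversible residual networks \cite{Gomez} and many normalizing flows \cite{NICE,RealNVP,Papamakarios}. Part of the state is updated by a quantity computed from the remaining part. Such an update is called a coupling layer.

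The definition in \cite{MOOSW} appears to allow much more. A step may use products, norms, exponentials or a state-dependent step size. Its backward formula may be far longer than the forward one and may evaluate the vector field at other points. It is therefore natural to ask whether some reversible architectures have been overlooked.

The earlier results that we know of concern fixed families of methods, approximation, or a single variable. A sufficient condition for the reversibility of linear multistep methods is given in \cite{BELM}. Symmetric general linear methods are studied in \cite{BHN}, and many explicit symmetric methods are splittings on a doubled space, see the discussion in \cite{BE}. Coupling layers approximate large classes of diffeomorphisms \cite{Teshima}, but this does not tell us which maps have an exact explicit inverse. The closest result is a theorem of Ritt \cite{Ritt}, reproved algebraically by Risch \cite{Risch}. It states that a function of \emph{one} variable which is elementary together with its inverse is a composition of algebraic functions, exponentials and logarithms. We are not aware of a version for several variables. The analogous statement for polynomial maps is false: Nagata's automorphism of three-space is not a composition of affine and triangular polynomial maps \cite{SU}.

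The main contribution of this paper is a local classification of all explicitly reversible steps, in any dimension and with an arbitrary vector field. Every such step is a composition of coupling layers and scalar activations. The proof uses Ax's theorem \cite{Ax} and a reduction modelled on Nielsen's method for free groups \cite[Chapter I]{LS}. That method cannot be applied directly, because a nonlinear relation among the outputs need not produce a simpler function. We therefore carry out the reduction on subspaces of formal differentials, which need not come from any coordinates. We then show that true coordinate systems can follow the resulting path of subspaces. The classification also gives a test for reversibility, which we apply to several families of methods.

\section{Background}

\subsection{Explicit formulas}
Consider a neural ODE $\dot z=f(z,t)$ with $z\in\R^d$. One step of an integrator maps a state $x\in\R^n$, which may contain auxiliary variables, to a state $y\in\R^n$. Let $\cC$ be the space of continuous maps $f\colon\R^{d'}\to\R^d$ with the topology of locally uniform convergence. Here $d'$ is arbitrary, so the argument of $f$ may include a time or a layer index.

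By an \emph{algebraic function} we mean a real-analytic function on an open set whose graph is semialgebraic, also called a Nash function \cite{BCR}. This includes real constants, arithmetic, roots and the solution of linear systems. A \emph{formula} $\Psi$ starts from the variables $x_1,\dots,x_n$ and executes a finite list of instructions. Each instruction creates new variables by applying to earlier ones
\begin{enumerate}
\item an algebraic function, or
\item one of $\exp$, $\log$, $\tan$, $\arctan$ (a \emph{transcendental gate}), or
\item the vector field $f$ (a \emph{call}).
\end{enumerate}
Instructions of the last two kinds are \emph{gates}. Some of the variables are declared to be the output $\Psi^f(x)$. The pairs $(x,f)$ at which a formula is defined form an open subset of $\R^n\times\cC$, and all variables are continuous there.

Formulas without calls define the \emph{elementary maps}. They include networks with fixed weights built from $\tanh$, sigmoid or softplus units, normalization and attention.

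\subsection{Reversible neural networks}
Let $\Psi$ have $n$ inputs and $n$ outputs. It is \emph{reversible} on a nonempty open set $\cO\subset\R^n\times\cC$ if there is a formula $\widetilde\Psi$ such that
\begin{equation}\label{eq:rev}
\widetilde\Psi^f(\Psi^f(x))=x\qquad\text{for all }(x,f)\in\cO .
\end{equation}
We call $\Psi$ reversible if this holds for some $\cO$. Nothing else is assumed about $\widetilde\Psi$. By continuity, it is enough to know \eqref{eq:rev} for a dense class of vector fields, such as neural networks of all widths.

\paragraph{Coupling layers}
A \emph{coupling layer} changes a single coordinate,
\begin{equation}\label{eq:coupling}
x_i\leftarrow\tau\bigl(x_i,\;c^f(x_1,\dots,x_{i-1},x_{i+1},\dots,x_n)\bigr).
\end{equation}
Here $c$ is a formula in the other coordinates, and $\tau$ is an algebraic function with $\partial\tau/\partial x_i\neq0$. As in \cite{Papamakarios}, we call $c$ the \emph{conditioner} and $\tau$ the \emph{transformer}. An \emph{activation layer} applies $\exp$, $\log$, $\tan$ or $\arctan$ to a single coordinate. Each of these layers has a local inverse of the same kind. Hence any composition of them is reversible near every point of its domain.

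\paragraph{Asynchronous leapfrog method}
ALF acts on $x=(z,v)$ by
\begin{equation}\label{eq:ALF}
z\leftarrow z+\tfrac h2v,\qquad v\leftarrow 2f(z,t+\tfrac h2)-v,\qquad z\leftarrow z+\tfrac h2v .
\end{equation}
Each update consists of $d$ coupling layers. The higher order methods of \cite{MOOSW} are therefore compositions of coupling layers too.

\section{Classification of reversible architectures}

Our main result is the converse of the observation after \eqref{eq:coupling}.

\begin{Theorem}\label{th:main}
Let $\Psi$ be a formula with $n$ inputs, $n$ outputs and at most $N$ gates, which is reversible on $\cO$. Then, near every point of a dense open subset of $\cO$, it equals a composition of at most
\[
(2nN+1)^2+5n
\]
coupling and activation layers on $\R^n$. Each conditioner has at most $N$ gates and evaluates $f$ only at points where $\Psi$ evaluates it.
\end{Theorem}

The bounds do not depend on the length of the backward formula. The proof is given in Appendices~\ref{app:linear} and~\ref{app:proof}. The case without calls is a statement of classical analysis.

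\begin{Corollary}[Ritt's theorem in several variables]\label{cor:ritt}
If a local diffeomorphism of $\R^n$ and its inverse are both elementary, then near a generic point it is a composition of activation layers and of coupling layers with elementary conditioners.
\end{Corollary}

For $n=1$ the conditioners are constants, and this is the real form of the theorem in \cite{Ritt}.

\begin{example}\label{ex:exp}
The map $y=(e^{x_1}+e^{x_2},\,x_1+x_2)$ is reversible for $x_1>x_2$, since $e^{x_1}$ and $e^{x_2}$ are the roots of $T^2-y_1T+e^{y_2}$. It factors as
\[
x_2\leftarrow x_1+x_2,\qquad x_1\leftarrow e^{x_1},\qquad x_1\leftarrow x_1+e^{x_2}/x_1 .
\]
\end{example}

\begin{example}
Let $g=f(x_1x_3+x_2^2)$ and $y=(x_1-2x_2g-x_3g^2,\;x_2+x_3g,\;x_3)$. This step preserves $x_1x_3+x_2^2$ and is reversible everywhere. For $f(u)=u$ it is Nagata's automorphism, so polynomial coupling layers cannot produce it \cite{SU}. Where $x_3\neq0$, it factors as
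\[
x_1\leftarrow x_1x_3+x_2^2,\qquad x_2\leftarrow x_2+x_3f(x_1),\qquad x_1\leftarrow (x_1-x_2^2)/x_3 .
\]
\end{example}

\begin{remark}
Theorem~\ref{th:main} also applies to programs with finitely many sign tests, such as ReLU units or a bounded number of step rejections. The sign of a continuous function is locally constant on a dense open set, so such programs are formulas near a generic point.
\end{remark}

\paragraph{The step backward}
Reversibility refers to an unknown backward formula of unknown length. It can nevertheless be read off from the forward formula.

We regard the variables of $\Psi$ as functions of $(x,f)$, in the precise sense of Appendix~\ref{sec:field}. We discard repeated calls, and also transcendental gates whose value is algebraic over the earlier variables. Let $\Gamma^+$ be the rational span of the remaining arguments of $\exp$ and values of $\log$. Define $\Gamma^-$ in the same way for $\tan$ and $\arctan$. Rational combinations are needed: the inverse in Example~\ref{ex:exp} uses $e^{x_1+x_2}$.

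\begin{algorithm}
\caption{Construction of the step backward}\label{alg}
\begin{algorithmic}
\State 1. Input: a formula $y=\Psi^f(x)$. Set $S=\{y_1,\dots,y_n\}$.
\While{one of the following rules applies}
\State 2a. If the argument of a call is algebraic over $S$ and its value is not, add the value to $S$.
\State 2b. If $a\in\Gamma^+$ and exactly one of $a$, $e^a$ is algebraic over $S$, add the other.
\State 2c. If $a\in\Gamma^-$ and exactly one of $a$, $\tan a$ is algebraic over $S$, add the other.
\EndWhile
\State 3. Output: success if $x_1,\dots,x_n$ are algebraic over $S$, failure otherwise.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{th:back}
A formula $\Psi$ is reversible if and only if Algorithm~\ref{alg} succeeds on some open part of its domain. The order in which the rules are applied does not matter. In that case there is a backward formula that has no more transcendental gates than $\Psi$ and evaluates $f$ only at the points used by $\Psi$, once at each.
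\end{Theorem}

\paragraph{Costs comparison}
Table~\ref{tab} compares Theorem~\ref{th:main} with two standard factorizations. The triangular factorization changes each coordinate once, but its factors involve implicit functions that need not be formulas. Bennett's construction \cite{Bennett}, $(x,0)\mapsto(x,y)\mapsto(0,y)$, doubles the state and requires a backward formula to be known.

\begin{table}[h]
\caption{Factorizations into layers that change one coordinate}\label{tab}
\begin{tabular}{llll}
\toprule
Factorization & Coordinates & Layers & Explicit layers\\
\midrule
Triangular & $n$ & $O(n)$ & not in general\\
Bennett & $2n$ & $O(n)$ & yes\\
Theorem~\ref{th:main} & $n$ & $O(n^2N^2)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The Jacobian determinant of \eqref{eq:coupling} is $\partial\tau/\partial x_i$. Hence, for smooth $f$, the determinant of any reversible step is generically a formula in the values of $f$ used by that step. No derivatives of $f$ enter.

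\section{Applications}\label{sec:appl}

The proofs for this section are in Appendix~\ref{app:appl}.

\subsection{Integrators with an arbitrary vector field}

\subsubsection{Injective steps}
Most integrators combine the values of $f$ by algebraic operations alone. For these, the classification does not depend on what is accepted as a backward formula.

\begin{Theorem}\label{th:inj}
For a formula $\Psi$ with $n$ inputs, $n$ outputs and no transcendental gates, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi$ is reversible.
\item[(b)] There is an open ball on which $\Psi^f$ is injective for all $f$ in a nonempty open subset of $\cC$.
\item[(c)] On some nonempty open set of pairs $(x,f)$, and for smooth $f$, the determinant $\det D\Psi^f(x)$ is nonzero and depends only on $x$ and the values of the calls.
\end{enumerate}
\end{Theorem}

In particular, a method of this kind that preserves volume in $\R^n$ for every $f$ is locally a composition of coupling layers. Condition (b) imposes no Lipschitz bound on $f$. This separates it from inversion by fixed point iteration \cite{Behrmann}.

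\subsubsection{General linear methods}
An explicit general linear method with registers $x_1,\dots,x_r\in\R^d$, $m$ stages and step size $h\ne0$ has the form
\begin{equation}\label{eq:GLM}
Y=Px+AF,\qquad F_j=hf(Y_j,t+c_jh),\qquad y=Qx+BF,
\end{equation}
where $A$ is strictly lower triangular. After merging repeated stages, the rows of $(P\,|\,A\,|\,c)$ are distinct. For these methods the factorization is global.

\begin{Theorem}\label{th:GLM}
The following are equivalent.
\begin{enumerate}
\item[(a)] The method \eqref{eq:GLM} is reversible.
\item[(b)] $Q$ is invertible, and $A-PQ^{-1}B$ is strictly lower triangular after a reordering of the stages.
\item[(c)] For all $x$ and $f$, the step is one fixed composition of invertible linear mixings of the registers and at most $rm$ updates
\[
x_1\leftarrow x_1+h\sum\nolimits_j b_jf(\widehat Y_j,t+\widehat c_jh),
\]
whose explicit stages $\widehat Y_j$ are formed from $x_2,\dots,x_r$ only.
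\end{enumerate}
\end{Theorem}

For $r=2$, every reversible method is thus a product of linear mixings and of Runge--Kutta-type updates of one register by the other, as in \eqref{eq:ALF} and \cite{MF}. For a Runge--Kutta method the diagonal of $A-PQ^{-1}B$ consists of the negated weights, so no consistent one is reversible.

\subsubsection{Adaptive stepping}
The methods in \cite{MOOSW,Zhuang} store the accepted step sizes. One may try to avoid this by making the step size a function of the state. The next result describes all algebraic rules for which this works.

\begin{Proposition}\label{pr:ALF}
Apply ALF to $\dot z=f(z)$ with an algebraic step size $h=h(z,v)$, and assume that $(z,v)\mapsto p=z+\frac h2v$ has rank $d$. The step is reversible if and only if, on some open set,
\[
h=\eta\bigl(z+\tfrac h2v\bigr)
\]
for an algebraic function $\eta$.
\end{Proposition}

Symmetric rules of this kind are a known way to retain time-reversibility \cite{Stoffer}. The point of the proposition is that they are necessary.

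\subsection{Residual layers with known weights}
A backward formula might exploit the particular network that represents $f$. Theorem~\ref{th:back} covers this possibility as well. We illustrate it with the Euler step for one hidden layer.

\begin{Proposition}\label{pr:res}
Let the rows of $M_1$ be linearly independent over $\Q$. The map
\[
y=x+M_2\tanh(M_1x+b)
\]
has an elementary inverse on some open set if and only if $M_1M_2$ is strictly lower triangular after a reordering of the hidden units.
\end{Proposition}

For almost all weights, then, this layer has no closed-form inverse, however small $M_2$ is.

\section{Conclusion}

A step that can be undone by an explicit formula is locally a composition of coupling and activation layers, and it can be undone with the evaluations that it made itself. The search for reversible integrators can therefore be restricted to such compositions. For general linear methods it reduces to a matrix condition.

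The general theorem has limits. It is local, it treats every algebraic function as explicit, and it concerns exact arithmetic. We do not claim that the bound on the number of layers is sharp. Conditions for a global factorization, and formulas that rely on identities of further special functions, are left open.

\appendix

\section{Reduction of linear gate systems}\label{app:linear}

This appendix uses only linear algebra. Let $V$ be a finite-dimensional vector space over a field $K$ of characteristic zero. A \emph{gate system} on $V$ consists of the following data.
\begin{itemize}
\item Finitely many \emph{calls}, each with a finite list of input vectors and a nonempty finite list of output vectors.
\item Two finite-dimensional $\Q$-spaces $\Gamma^+,\Gamma^-$ with $\Q$-linear maps $\alpha,\beta\colon\Gamma^\pm\to V$. Every nonzero $a$ in either space is the \emph{label} of two opposite transcendental gates, $\alpha(a)\to\beta(a)$ and $\beta(a)\to\alpha(a)$, each with one input and one output.
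\end{itemize}
Put $s=\dim\Gamma^++\dim\Gamma^-$. Let $N$ be $s$ plus the number of calls, and define $n$ by
\[
\dim V=n+s+(\text{total number of outputs of calls}).
\]

A gate is \emph{available} in a subspace that contains its inputs. A subspace is \emph{closed} if it contains the outputs of all gates available in it. The smallest closed subspace containing $W$ is $\cl(W)$.

A \emph{run} from $W$ is a sequence of gates, each available in the space \emph{reached} before it, which is spanned by $W$ and the earlier outputs. We also impose a \emph{non-repetition rule}: no call occurs twice, and the labels used from each of $\Gamma^\pm$ are linearly independent.

The space reached by a run contains $\alpha(a)$ and $\beta(a)$ for every $a$ in the span of the labels used from $\Gamma^+$, and likewise for $\Gamma^-$. A gate excluded by the non-repetition rule would therefore add nothing. Hence every maximal run reaches $\cl(W)$, and
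\begin{equation}\label{eq:count}
\dim\cl(W)\le\dim W+\dim V-n .
\end{equation}
We call $W$ \emph{generating} if $\dim W\le n$ and $\cl(W)=V$. Its maximal runs are its \emph{schedules}. Equality then holds in \eqref{eq:count}. So $\dim W=n$, every schedule has $N$ gates, and the outputs of a schedule form a basis of $V/W$.

\subsection{Levels}
Fix a generating space $V_0$ with a schedule $g_1,\dots,g_N$, and let $V_k$ be the space reached after $k$ gates. The \emph{level} of a vector is the least $k$ such that it lies in $V_k$. A call has level $k$ if it is $g_k$. A transcendental gate has level $k$ if $k$ is least such that its label is spanned by the labels among $g_1,\dots,g_k$ from the same space $\Gamma^\pm$.

The inputs and outputs of a gate of level $k$ lie in $V_k$. Such a gate is \emph{ascending} if it is a call or has the same direction as $g_k$. Its inputs then lie in $V_{k-1}$, and its outputs form a basis of $V_k/V_{k-1}$. Otherwise it is \emph{descending}: its input has level $k$ and its output lies in $V_{k-1}$. A subspace of $V_k$ is \emph{$k$-closed} if it is closed under the gates of level at most $k$.

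\begin{Lemma}\label{lem:ext}
Let $H\subset V_{k-1}$ be $(k-1)$-closed. If an ascending gate $g$ of level $k$ is available in $H$, let $H^+$ be spanned by $H$ and the outputs of $g$. Otherwise let $H^+=H$. Then $H^+$ is $k$-closed and $H^+\cap V_{k-1}=H$.
\end{Lemma}

\begin{proof}
The outputs of $g$ are independent modulo $V_{k-1}$. This gives $H^+\cap V_{k-1}=H$, and hence closedness under gates of level below $k$.

If $H^+=H$, then no gate of level $k$ is available. If $g$ is a call, it is the only gate of level $k$. Suppose that $g$ has label $a$, so that $\alpha(a),\beta(a)\in H^+$. Any label of level $k$ is $a'=qa+a''$, where $q\in\Q$ and $a''$ is zero or has lower level. If one of $\alpha(a'),\beta(a')$ lies in $H^+$, then the corresponding one of $\alpha(a''),\beta(a'')$ lies in $H^+\cap V_{k-1}=H$. Both of the latter then lie in $H$, so both of the former lie in $H^+$.
\end{proof}

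\begin{Corollary}\label{cor:cut}
If a generating space $W$ lies in $V_k$, then the only $k$-closed space containing $W$ is $V_k$.
\end{Corollary}

\begin{proof}
Let $H$ be such a space. Repeated use of Lemma~\ref{lem:ext} gives a closed space $H'$ with $H'\cap V_k=H$. Since $H'\supset W$, we have $H'=V$.
\end{proof}

\subsection{Shears and swaps}
Let $W=Z\oplus K\xi$ be generating. A \emph{shear} replaces $\xi$ by $c\xi+\zeta$, where $c\ne0$ and $\zeta\in\cl(Z)$. A \emph{swap} replaces $\xi$ by $\eta$, where $\xi\to\eta$ is a transcendental gate. In both cases the closure of the new space contains $W$, so the new space is generating.

\begin{Proposition}\label{pr:nielsen}
Every generating space $W$ can be transformed into $V_0$ by at most $nN$ shears and $nN$ swaps.
\end{Proposition}

\begin{proof}
Let the \emph{height} of $W$ be the least sum of levels of a basis. It is at most $nN$. It is attained by any basis that contains a basis of each $W\cap V_k$, and we fix such a basis. It suffices to show that, if $W\neq V_0$, the height can be lowered by one shear followed by at most one swap.

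Starting from $H_0=W\cap V_0$, we try to construct $k$-closed spaces $H_k$ with
\begin{equation}\label{eq:H}
W\cap V_k\subset H_k\subset\cl(W\cap V_k),\qquad H_k\cap V_{k-1}=H_{k-1}.
\end{equation}
If this succeeded up to $k=N$, then $H_N=V$ and $H_0=H_N\cap V_0=V_0$, which would give $W=V_0$. So there is a $k$ for which $H_{k-1}$ has been constructed and no suitable $H_k$ exists.

Some basis vector $b$ has level $k$, since otherwise $H_{k-1}^+$ would do. Let $Z$ be the span of the other basis vectors. It contains $W\cap V_{k-1}$, so $H_{k-1}\subset\cl(Z)$.

Suppose first that an ascending gate of level $k$ is available in $H_{k-1}$. Its outputs lie in $\cl(Z)$ and span $V_k/V_{k-1}$. A shear therefore replaces $b$ by a vector of $V_{k-1}$, and the height decreases.

Suppose now that no such gate is available, and put $H=H_{k-1}+(W\cap V_k)$. This space satisfies \eqref{eq:H}, so it is not $k$-closed. Since $H\cap V_{k-1}=H_{k-1}$, the failure is due to a descending gate $\xi\to\eta$ of level $k$ with $\xi\in H$. In this case $\dim V_k/V_{k-1}=1$, so $b$ is the only basis vector of level $k$. Hence $\xi=cb+\zeta$ with $c\ne0$ and $\zeta\in H_{k-1}$. A shear replaces $b$ by $\xi$, and a swap replaces $\xi$ by $\eta\in V_{k-1}$. Again the height decreases.
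\end{proof}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:back}}\label{app:proof}

We use the following result.

\begin{Theorem}[{Ax \cite[Theorem 3]{Ax}}]\label{th:ax}
Let $L$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_r$ and common field of constants $C$. Let $a_1,\dots,a_q\in L$ and $b_1,\dots,b_q\in L\setminus\{0\}$ satisfy $\partial_ib_j=b_j\,\partial_ia_j$. If the $a_j$ are linearly independent over $\Q$ modulo $C$, then
\[
\operatorname{trdeg}_C C(a_1,\dots,a_q,b_1,\dots,b_q)\ge q+\operatorname{rank}(\partial_ia_j).
\]
\end{Theorem}

\subsection{The gate system of a formula}\label{sec:field}
Let $\Theta$ be a formula defined on a nonempty open set $\cO$. Let $\mathcal P\subset\cC$ be the space of polynomial maps of degree at most $\ell$. Polynomials are dense, so we can choose $\ell$ at least the number of calls and so large that $\cO$ meets $\R^n\times\mathcal P$. On this finite-dimensional intersection all variables are analytic.

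An open box $U$ in the intersection is \emph{admissible} if the arguments of any two calls either agree on all of $U$ or differ at every point of $U$. Such boxes exist by analyticity. Let $\mathcal M$ be the field of fractions of the analytic functions on $U$. Let $K$ consist of the elements of $\mathcal M$ that are algebraic over the field generated by $\R$ and the variables. Algorithm~\ref{alg} is understood to take place in $K$.

The value of an algebraic instruction is algebraic over its arguments, even if these are dependent. Indeed, the part of a semialgebraic graph that lies over a variety has at most the dimension of that variety.

Go through the gates in order. \emph{Keep} a call if its argument differs from those of all earlier calls. Keep a transcendental gate if its value is not algebraic over the earlier variables. Let the $m$ kept calls be $w_i=f(p_i)$, and let $s$ be the number of kept transcendental gates.

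The \emph{label} of a transcendental gate is its argument for $\exp$ and $\tan$, and its value for $\log$ and $\arctan$. Let $\Gamma^+$ be the $\Q$-span of the kept labels of $\exp$ and $\log$, and $\Gamma^-$ that of the kept labels of $\tan$ and $\arctan$. Part (c) of the next lemma is a form of Risch's structure theorem \cite{Risch}.

\begin{Lemma}\label{lem:field}
\begin{enumerate}
\item[(a)] The map $(x,f)\mapsto(x,w)\in\R^{n+dm}$ is a submersion on $U$.
\item[(b)] The inputs and the values of the kept gates form a transcendence basis of $K$ over $\R$.
\item[(c)] The kept labels of each kind are independent over $\Q$ modulo $\R$. The label of every other transcendental gate lies in $\Gamma^++\R$ or $\Gamma^-+\R$, according to its kind.
\item[(d)] Let $(x^\circ,f^\circ)\in U$, and let $U'\subset U$ be a neighbourhood of it. For every $(x,f)\in\R^n\times\cC$ close enough to $(x^\circ,f^\circ)$, there is $g$ with $(x,g)\in U'$ such that all variables take the same values at $(x,f)$ and at $(x,g)$.
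\end{enumerate}
\end{Lemma}

\begin{proof}
(a) A variation $(\dot x,\dot f)$ gives $\dot w_i=\dot f(p_i)+f'(p_i)\dot p_i$, where $\dot p_i$ is determined by $\dot x,\dot w_1,\dots,\dot w_{i-1}$. The points $p_i$ are distinct, so the vectors $\dot f(p_i)$ can be prescribed by interpolation. Every $(\dot x,\dot w)$ is therefore attained.

(b) Every variable is algebraic over the inputs and the values of the gates kept up to that point. The value of a kept transcendental gate is transcendental over the earlier variables by definition. For calls, note that a function algebraic over a set $S$ has its gradient in the $\mathcal M$-span of the gradients of $S$. The variables before the $i$th kept call have gradients in the span of those of $x,w_1,\dots,w_{i-1}$. By (a), the components of $w_i$ are algebraically independent over these variables.

(c) Suppose that a rational combination of kept labels of one kind is constant, and consider the last gate that occurs in it. By the addition formulas, both its argument and its value are algebraic over earlier variables. This is impossible for a kept gate.

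Now suppose that some other label violates the claim. Take it together with the $s$ kept labels, and multiply those of the second kind by $2\mathrm i$. The resulting $s+1$ elements of $\mathcal M[\mathrm i]$ are independent over $\Q$ modulo $\mathbb C$, as one sees from real and imaginary parts. Their exponentials lie in $K[\mathrm i]$, because $e^{2\mathrm ia}=(1+\mathrm i\tan a)/(1-\mathrm i\tan a)$.

Let $\rho$ be the rank of their gradients. By Theorem~\ref{th:ax}, these elements and their exponentials generate a field of transcendence degree at least $s+1+\rho$ over $\mathbb C$. The gradients of this field span a space of dimension $\rho$. By (a), at least $n+dm-\rho$ components of $(x,w)$ are algebraically independent over it. Thus $K$ has transcendence degree at least $n+dm+s+1$, contradicting (b).

(d) The values of the kept calls at $(x,f)$ are close to those at $(x^\circ,f^\circ)$. By (a), they are also attained at some $(x,g)\in U'$. The two computations then agree, by induction over the instructions. At a kept call this holds by the choice of $g$. At any other call, the argument equals an earlier argument in the computation with $g$, and hence also in the computation with $f$.
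\end{proof}

Let $V=\Omega_{K/\R}$ be the $K$-space of K\"ahler differentials, with universal derivation $\delta\colon K\to V$. The vectors $\delta u$ span $V$, and by \cite[Theorem 16.14]{Eisenbud},
\begin{equation}\label{eq:kahler}
\delta u\in\spn\delta S\iff u\text{ is algebraic over }\R(S).
\end{equation}
In particular, $\dim V=n+dm+s$. Note that $\delta$ sees only algebraic relations, so $\delta(e^a)$ is not $e^a\delta a$. Define
\[
\alpha(a)=\delta a,\qquad
\beta(a)=\frac{\delta(e^a)}{e^a}\ \ (a\in\Gamma^+),\qquad
\beta(a)=\frac{\delta(\tan a)}{1+\tan^2a}\ \ (a\in\Gamma^-).
\]
The addition formulas show that $e^a$, respectively $\tan a$, belongs to $K$, and that $\beta$ is additive, hence $\Q$-linear. Together with the calls $\delta p_i\to\delta w_i$, taken componentwise, this is a gate system. The space $V_0=\spn\delta x$ is generating, and the kept gates form a schedule of it.

A closed subspace that contains the differentials of the arguments of any instruction of $\Theta$ also contains the differentials of its values. For algebraic instructions this follows from \eqref{eq:kahler}. For transcendental gates that were not kept it follows from Lemma~\ref{lem:field}(c), since adding a constant to $a$ changes $e^a$ and $\tan a$ by invertible M\"obius transformations. For all other instructions it holds by definition.

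A \emph{frame} is a set $X$ of $n$ elements of $K$ such that $\spn\delta X$ is generating. We speak of runs and schedules of $X$ when we mean those of $\spn\delta X$.

\begin{Lemma}\label{lem:frame}
If $\Psi$ is reversible on $\cO$, then for some admissible box in $\cO$ its output $y$ is a frame of the gate system of $\Psi$.
\end{Lemma}

\begin{proof}
Let $\Theta$ consist of $\Psi$ followed by $\widetilde\Psi$, and take an admissible box for $\Theta$. It is admissible for $\Psi$ too. In the gate system of $\Theta$, the closure of $W=\spn\delta y$ contains the differentials of all variables of $\widetilde\Psi$. By \eqref{eq:rev} it contains $\delta x$, so $W$ is generating.

Let the first $k$ kept gates be those of $\Psi$. Then $W\subset V_k$, and by Corollary~\ref{cor:cut} the gates of level at most $k$ generate $V_k$ from $W$. The space $V_k$ with these gates is the gate system of $\Psi$ after an extension of scalars. Such an extension does not change linear dependences, so $y$ is a frame for $\Psi$.
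\end{proof}

\subsection{Following subspaces with frames}
From now on we work in the gate system of $\Psi$. The spaces produced by Proposition~\ref{pr:nielsen} need not be spanned by vectors $\delta u$. We therefore replace each of them by a frame that shares a schedule with it.

Two frames $Z\cup\{u\}$ and $Z\cup\{u'\}$ differ by an \emph{exchange} if some run from $\spn\delta Z$ reaches a space $H$ with
\begin{equation}\label{eq:exch}
H+K\delta u=H+K\delta u' .
\end{equation}
Here $\delta u,\delta u'\notin H$, because \eqref{eq:count} shows that $n-1$ vectors cannot have closure $V$.

\begin{Lemma}\label{lem:shadow}
Let $W$ be a generating space with schedule $\pi$.
\begin{enumerate}
\item[(a)] There is a frame $X^*$ with schedule $\pi$ such that, for every $k$, any gate available after $k$ gates of $\pi$ from $W$ is also available after $k$ gates of $\pi$ from $X^*$.
\item[(b)] Two frames with schedule $\pi$ are joined by at most $2n$ exchanges.
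\item[(c)] Let $\pi'$ be another schedule of $W$. Every frame with schedule $\pi$ is joined by at most $2nN$ exchanges to a frame with schedule $\pi'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $W_k$ be the space reached from $W$ after $k$ gates. Let $L_k$ be the span of the vectors $\delta u$ that lie in $W_k$. Then $L_0\subset\dots\subset L_N=V$. Every input or output of a gate is a nonzero multiple of some $\delta u$, so it lies in $L_k$ whenever it lies in $W_k$.

The outputs of the $k$th gate thus lie in $L_k$, and they are independent modulo $W_{k-1}\supset L_{k-1}$. Complete them to a basis of $L_k/L_{k-1}$ by vectors $\delta u$. Also choose a basis of $L_0$ of this form. Let $X^*$ consist of all the elements $u$ chosen. Their number is $\dim V$ minus the number of outputs of $\pi$, which is $n$. The space $L_k$ lies in the span of $\delta X^*$ and the outputs of the first $k$ gates. This proves all the claims in (a).

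(b) Treat the inputs of the gates of $\pi$ one at a time, in order. We maintain a subset $Z$ of both frames, initially empty. We require that $\pi$ remains a schedule of both frames, and that each treated input lies in the span of $\delta Z$ and the outputs of the gates before its own.

Let the next input be a multiple of $\delta u$ and belong to the $k$th gate. The first $k-1$ gates form a run from $\spn\delta Z$, reaching a space $H$. If $\delta u\in H$, there is nothing to do. Otherwise, for each of the two frames $X$, expand $\delta u$ modulo $H$ in terms of $\delta(X\setminus Z)$. Replace by $u$ an element whose coefficient is nonzero. The first $k-1$ gates can still be run, and the space reached after them is unchanged. So $\pi$ remains a schedule, and the replacement is an exchange. Add $u$ to $Z$.

In the end, after at most $2|Z|$ exchanges, all of $\pi$ is a run from $\spn\delta Z$, reaching a space $H$. The remaining elements of the two frames give two bases of $V/H$. The Steinitz exchange lemma turns one into the other by at most $n-|Z|$ replacements, each of which is an exchange. The total is at most $n+|Z|\le2n$.

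(c) Suppose that $\pi$ and $\pi'$ agree in their first $k$ gates, and let $g$ be the next gate of $\pi'$. Insert $g$ into $\pi$ after the $k$th gate, and delete the first later gate that violates the non-repetition rule. If $g$ is a call, this is its second occurrence. Otherwise it is the first gate whose label depends on the labels before it. From that position on, the calls used and the spans of the labels are the same as in $\pi$. The resulting sequence $\pi''$ therefore has $N$ gates and obeys the rule, and the deleted gate would have added nothing.

It follows that $\pi''$ is a schedule of every space that has schedule $\pi$ and makes $g$ available after $k$ gates. This applies to $W$, and by (a) to $X^*$. By (b), the given frame is joined to $X^*$ by at most $2n$ exchanges. Now $X^*$ and $W$ share the schedule $\pi''$, which agrees with $\pi'$ in its first $k+1$ gates. Repeat this at most $N$ times.
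\end{proof}

\begin{Proposition}\label{pr:path}
Every frame $y$ is joined to the frame $x$ by at most $4n^2N^2+2nN+2n$ moves through frames. Each move is an exchange, or replaces one member of a pair $(a,e^a)$ or $(a,\tan a)$ by the other.
\end{Proposition}

\begin{proof}
Transform $\spn\delta y$ into $V_0=\spn\delta x$ by Proposition~\ref{pr:nielsen}. Along the way we carry a frame $X$, initially $y$, that shares a schedule with the current space $W$.

Consider a shear from $W=Z\oplus K\xi$ to $W'$. Take a maximal run from $Z$ and extend it to a schedule $\pi'$ of $W$. Since $W+\cl(Z)=W'+\cl(Z)$, it is also a schedule of $W'$. By Lemma~\ref{lem:shadow}(c), at most $2nN$ exchanges give a frame with schedule $\pi'$.

Consider a swap from $W$ to $W'$ along $\xi\to\eta$. Extend this single gate to a schedule $\pi'$ of $W$, and pass to a frame $X$ with schedule $\pi'$ in the same way. The vectors $\xi$ and $\eta$ are nonzero multiples of $\delta u$ and $\delta u'$, where $u,u'$ are the two members of a pair. Since $\xi\in\spn\delta X$, one exchange puts $u$ into $X$ without changing $\spn\delta X$. Now replace $u$ by $u'$. Reversing the first gate of $\pi'$ gives a schedule of both $W'$ and the new frame, because the spaces reached after that gate are unchanged.

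Finally $X$ shares a schedule with $x$, and Lemma~\ref{lem:shadow}(b) applies. The number of moves is at most $2nN\cdot2nN+2nN+2n$.
\end{proof}

\subsection{From frames to formulas}
Let $u\in K$ be algebraic over a finite set $S\subset K$. Its minimal polynomial gives a real polynomial $R$ with $R(u,S)=0$ and $R_u(u,S)\ne0$ in $K$. Consider a point of $U$ where $u$ and $S$ are analytic and $R_u$ does not vanish. By the implicit function theorem, $u$ is an algebraic function of $S$ near that point.

By \eqref{eq:kahler}, a run from $\spn\delta Z$ therefore becomes a formula in $Z$ near a generic point of $U$. Before each gate, we compute its argument by algebraic functions. We then apply $f$, $\exp$, $\log$, $\tan$, or $\arctan$ plus a constant. This formula has at most $N$ gates and calls $f$ only at the points $p_i$, at most once at each.

Only finitely many functions and relations occur below, so one generic point $(x^\circ,f^\circ)\in U$ serves for all of them. The identities obtained hold first on a neighbourhood $U'$ in $U$. They extend to a neighbourhood in $\R^n\times\cC$ by Lemma~\ref{lem:field}(d). Indeed, the maps $f$ and $g$ in that lemma agree at all the points $p_i$, and the new formulas make no other calls.

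\begin{proof}[Proof of Theorem~\ref{th:back}]
By \eqref{eq:kahler}, Algorithm~\ref{alg} performs a run from $\spn\delta y$ and stops at its closure, whatever choices are made. It therefore succeeds exactly when $y$ is a frame. If $\Psi$ is reversible, this happens on some admissible box by Lemma~\ref{lem:frame}. Conversely, let $y$ be a frame. A schedule of $y$ gives a formula in $y$ with $m$ calls and $s$ transcendental gates, and $x$ is algebraic over its variables. This is the required backward formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:frame} and Proposition~\ref{pr:path}, the frames $x$ and $y$ are joined by the moves described there. A replacement within a pair is an activation layer, provided that the branch of $\arctan$ is the principal one. In general we add a multiple of $\pi$ to the element $a$ of the frame. This is one more coupling layer for each of the at most $nN$ swaps.

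For an exchange \eqref{eq:exch}, let $c$ consist of $Z$ and the values of the gates in the run. It is a formula in $Z$. The element $u'$ is algebraic over $u$ and $c$, say $R(u',u,c)=0$ with $R_{u'}\ne0$. Applying $\delta$ gives $R_{u'}\delta u'+R_u\delta u\in H$. Since $\delta u'\notin H$, we have $R_u\ne0$. So near a generic point $u'=\tau(u,c)$, where $\tau$ is algebraic and $\partial\tau/\partial u=-R_u/R_{u'}\ne0$. This is a coupling layer.

Frames are unordered, so it remains to permute the coordinates. A transposition takes three coupling layers,
\[
(u,v)\mapsto(u+v,v)\mapsto(u+v,u)\mapsto(v,u).
\]
The total number of layers is at most $4n^2N^2+3nN+5n\le(2nN+1)^2+5n$. The argument applies to every nonempty open subset of $\cO$, which gives the density statement.
\end{proof}

\section{Details of the applications}\label{app:appl}

\subsection{Proof of Theorem~\ref{th:inj}}
Clearly (a) implies (b). For the other implications, take an admissible box $U$ in the open set in question. There are no transcendental gates, so all variables are algebraic functions of $(x,w)$, and $\delta$ is the ordinary differential in these variables.

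For real $d\times d'$ matrices $J_1,\dots,J_m$, let $\Delta(J)$ be the determinant of the vectors
\[
\delta y,\qquad \delta w_i-J_i\,\delta p_i\quad(i=1,\dots,m)
\]
in the basis $(\delta x,\delta w)$. Each $p_i$ depends only on $x$ and the earlier $w_j$, so the $w$-block of the second group of vectors has determinant one. By Lemma~\ref{lem:field}(d) and the Schur complement formula, for smooth $f$ and $(x,f)$ near a point of $U$,
\begin{equation}\label{eq:det}
\det D\Psi^f(x)=\Delta\bigl(f'(p_1),\dots,f'(p_m)\bigr).
\end{equation}
At any point of $U$, we can give the matrices $f'(p_i)$ arbitrary values and keep the vectors $f(p_i)$ fixed. It suffices to add smooth bumps of arbitrarily small supremum norm.

\emph{(b) implies (c).} We may assume that the open set of vector fields is convex. Fix a point of $U$. The polynomial $\Delta$ is affine in each entry of each $J_i$, so it takes both signs unless it is constant. If it takes both signs, choose perturbations $f^+$ and $f^-$ as above that realize them.

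Along the segment from $f^+$ to $f^-$, the point $y=\Psi^f(x)$ does not move. By injectivity, $x$ is its only preimage in a small closed ball around $x$. The Brouwer degree at $y$ is therefore constant along the segment. By \eqref{eq:det} it is $+1$ at one end and $-1$ at the other, a contradiction. Hence $\Delta(J)=\Delta(0)$ on $U$. An injective smooth map has a nonzero Jacobian determinant somewhere, so $\Delta(0)$ does not vanish identically. Now (c) holds near any point of $U$ where $\Delta(0)\neq0$.

\emph{(c) implies (a).} By \eqref{eq:det}, $\Delta(J)=\Delta(0)\ne0$ for all $J$. So $(\delta y,\delta w)$ is a basis of $V$. Write $\delta p_i\equiv\sum_jC_{ij}\,\delta w_j$ modulo $\spn\delta y$. Then $\det(I-\operatorname{diag}(J_i)\,C)=1$ for all $J$.

Choose real vectors $\xi_i,\eta_i$ such that $\widehat C_{ij}=\eta_i^\top C_{ij}\xi_j$ is nonzero whenever $C_{ij}\ne0$. Taking $J_i=t_i\xi_i\eta_i^\top$ gives $\det(I-\operatorname{diag}(t)\,\widehat C)=1$ for all $t$. Thus all principal minors of $\widehat C$ vanish.

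Consider the directed graph of the nonzero entries of $\widehat C$, loops included. A shortest cycle would have no chord, and would give a principal minor with exactly one nonzero term. So there is no cycle, and $C$ is strictly block triangular in a suitable order of the calls. This order is a schedule of $y$, and Theorem~\ref{th:back} gives (a). \qed

\subsection{Proof of Theorem~\ref{th:GLM}}
Assume (a). The rows of $(P\,|\,A\,|\,c)$ are distinct, so induction with Lemma~\ref{lem:field}(a) shows that all calls are kept. By Lemma~\ref{lem:frame}, $y$ is a frame. Hence $(\delta y,\delta F)$ is a basis, $Q$ is invertible, and
\begin{equation}\label{eq:backstage}
Y=PQ^{-1}y+(A-PQ^{-1}B)F .
\end{equation}
In a schedule of $y$, each stage involves only earlier calls. This is (b).

Assume (b). Consider the real vector space with the symbols $x_1,\dots,x_r,F_1,\dots,F_m$ as a basis. Give it the calls $Y_j\to F_j$ and no transcendental gates. The span of the $x_i$ is generating. By \eqref{eq:backstage}, so is the span of the $y_i$. Proposition~\ref{pr:nielsen} joins them by at most $rm$ shears.

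A change of basis within a generating space is a linear mixing of the registers. Up to such mixings, a shear or its inverse adds to one register a combination of values $F_j$ computed from the other registers. Linear identities between the symbols hold for all $x$ and $f$. This proves (c), and (c) clearly implies (a). \qed

\subsection{Proof of Proposition~\ref{pr:ALF}}
The step is $w=f(p)$, $v'=2w-v$, $z'=p+\frac h2v'$. Suppose that it is reversible. By Lemma~\ref{lem:frame}, its only call is available in $W=\spn(\delta z',\delta v')$, so $\delta p$ lies in $W$. From
\[
v'\,\delta h=2\delta z'-2\delta p-h\,\delta v'
\]
we get $\delta h\in W$. The $d$ vectors $\delta v'=2\delta w-\delta v$ are independent modulo $\spn(\delta z,\delta v)$, which contains $\delta p$ and $\delta h$. Since $\dim W=2d$, the span of $\delta p$ and $\delta h$ has dimension at most $d$. The rank assumption gives $\delta h\in\spn\delta p$, so $h$ is locally an algebraic function of $p$.

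Conversely, let $h=\eta(p)$. For generic $v'$, the equation $z'=p+\frac12\eta(p)v'$ determines $p$ locally as an algebraic function of $(z',v')$. Then $v=2f(p)-v'$ and $z=p-\frac12\eta(p)v$. \qed

\subsection{Proof of Proposition~\ref{pr:res}}
Put $a=M_1x+b$, $\sigma=\tanh a$ and $M=M_1M_2$. Then
\begin{equation}\label{eq:hidden}
a=M_1y+b-M\sigma .
\end{equation}
If $M$ is strictly triangular after reordering, this determines the $a_j$ and $\sigma_j$ one after another, and $x=y-M_2\sigma$.

For the converse, write the layer with the $s$ gates $e^{2a_j}$. The $a_j$ are independent over $\Q$ modulo constants, so all these gates are kept by Lemma~\ref{lem:field}(c). Identify $\Gamma^+$ with $\Q^s$ through the labels $2a_j$, and denote the unit vectors by $e_j$. We have $2\delta\sigma_j=(1-\sigma_j^2)\beta(e_j)$. Hence $\delta y$ and the $\beta(e_j)$ form a basis of $V$, and \eqref{eq:hidden} gives
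\[
\alpha(q)\equiv-\sum_l(q^\top M)_l\,(1-\sigma_l^2)\,\beta(e_l)\pmod{\spn\delta y}.
\]

Suppose that the layer is reversible, and take a schedule of $y$. Let $G_k\subset\Q^s$ be the span of its first $k$ labels. By induction, the space reached after $k$ gates is spanned by $\delta y$ and $\beta(G_k)$. Indeed, a new label $q\notin G_{k-1}$ has $\beta(q)$ outside the previous space, so its gate must be $\alpha(q)\to\beta(q)$.

Since this gate is available, every rational vector $\nu$ orthogonal to $G_{k-1}$ satisfies
\[
\sum_l\nu_l\,(q^\top M)_l\,(1-\sigma_l^2)=0 .
\]
The $\sigma_l$ are algebraically independent, so $\nu_l(q^\top M)_l=0$ for each $l$. Thus $(q^\top M)_l\ne0$ implies $e_l\in G_{k-1}$. By linearity the same holds for every $q\in G_k$.

Let $k(j)$ be the least $k$ with $e_j\in G_k$. Taking $q=e_j$ shows that $M_{jl}\ne0$ implies $k(l)<k(j)$. Ordering the hidden units by $k(j)$ makes $M$ strictly lower triangular. \qed

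\end{document}
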